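# Multi-Layer Sparse Neural Networks Learn the Nearest-Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on all layers of a network of depth $L$ and width $m$ in which only the $k$ largest neurons of each layer fire. Such a network is a discontinuous function of its weights. We prove that gradient descent nevertheless converges to zero loss, and we determine the function that it learns. Take any $n$ unit vectors with pairwise inner products at most $1-\delta$, and any binary labels. For $k\ge L^2$ and $m\ge (nkL)^{O(1/\delta^2)}$, the trained network agrees with the *nearest-neighbor classifier* at every point where that classifier has margin $\delta$. For any fixed $k$, the required margin tends to zero as the width grows. The hidden weights move arbitrarily far, so training is outside the kernel regime. The trained network has nearly the largest possible robustness radius. Training the hidden layers is essential: if two of them are frozen, then predictions on new points are no better than chance. Finally, the neurons that fire on a training point never change, so an exact iteration on all layers takes time independent of $m$.

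## 1 Introduction

Sparse activation allows a network to grow without making each example more expensive. It is the principle behind $k$-sparse autoencoders [MF14] and mixtures of experts [SMM+17], and behind provably fast training algorithms for over-parametrized networks [SYZ21].

Song, Zhang and Zhang [SZZ24] brought this principle to deep networks. Their hidden layers keep the pre-activations above a high threshold and set the others to zero, which leads to a cost per iteration subquadratic in the width. Their guarantee covers the training of the last layer on top of frozen random layers. They leave generalization unproved, and they ask for efficient training with a convergence guarantee in the feature learning regime. Two obstacles stand in the way.

- The activation jumps. An arbitrarily small update can change which neurons fire, and the change spreads through the later layers. A gradient step need not decrease the loss.
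- The standard convergence proofs for deep networks [JGH18, ALS19, DLL+19] compare the network with its linearization. They stop applying once the weights move far.

This leads to the following question:

> *Does gradient descent on all layers of a deep sparse network converge, and what does it learn?*

We answer both parts for very sparse networks with the top-$k$ activation, which places the threshold so that exactly $k$ neurons fire. Wide dense networks in the kernel regime perform kernel regression. Wide networks with few firing neurons turn out to perform nearest-neighbor classification.

### 1.1 Our Results

Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors with $\langle x_i,x_j\rangle\le1-\delta$ for $i\ne j$, where $\delta\in(0,1/2]$. The hidden weights start Gaussian and the output vector starts at zero (Section 2.2). For a failure probability $\beta\in(0,1)$, we assume
$$\log m\ \ge\ C_0\,\delta^{-2}\,(1+L^2/k)\,\log(2nkL/\beta).\tag{1}$$
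Here and below, $C_0,c_0,c_1$ are positive absolute constants. For constant $\delta$ and $k\ge L^2$, the required width is polynomial in $n,k,L$.

We say that a unit vector $x$ has *nearest label $y$ with margin $\delta$* if
$$\max_{i:\,y_i=y}\langle x_i,x\rangle\ \ge\ \delta+\max\Big\{0,\ \max_{j:\,y_j\ne y}\langle x_j,x\rangle\Big\}.$$

The next three theorems hold on one event of probability at least $1-\beta$ over the initialization. The first identifies the learned function.

**Theorem 1.1 (Nearest-neighbor rule).** *Let $y_1,\dots,y_n\in\{\pm1\}$ be arbitrary, and train all layers on the logistic loss.*

1. *Gradient descent with a constant step size $0<\eta\le c_1\delta/L$ drives the loss to zero. From some iteration on, $\operatorname{sign}f(x)=y$ for every unit vector $x$ that has nearest label $y$ with margin $\delta$.*
2. *For normalized gradient descent with steps of length $c_0\delta/\sqrt L$, the same classification guarantee holds at every iteration $t\ge T$, where $T=O(nL(\sqrt d+k^{3/2})/\delta^2)$. At these iterations the loss is at most $n\exp(-\Omega(\delta t/(nL)))$.*

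Fix $k$, $L$ and any set of distinct training points. As $m\to\infty$, condition (1) allows $\delta,\beta\to0$. We then recover the nearest-neighbor rule at every point whose nearest label is unique and whose nearest neighbor is less than a right angle away. The large-sample error of that rule is at most twice the Bayes error [CH67].

The second theorem gives linear convergence on the squared loss with all layers trained.

**Theorem 1.2 (Convergence).** *Let the labels be real numbers, scaled so that $|y_i|\le c_0\delta$. Under gradient descent on the squared loss with $\eta=c_1/L$, the vector $f_t$ of predictions satisfies $\|f_{t+1}-y\|_2\le(1-\eta/4)\|f_t-y\|_2$ for all $t$.*

**Theorem 1.3 (Runtime).** *In each of these runs, the set of neurons that fire on a training point never changes. After an initialization in $O(nm(d+kL))$ time, every iteration can be computed exactly in $O(nk(d+kL))$ time.*

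Theorem 1.1 covers all test points at once, so it also covers adversarial ones.

**Corollary 1.4 (Robustness).** *If training points with different labels are at angle at least $\theta$, then the trained network of Theorem 1.1 predicts $y_i$ on every unit vector within angle $\theta/2-5\delta/\theta$ of $x_i$.*

When the angle $\theta$ is attained, no classifier achieves the radius $\theta/2$. Our last result shows that generalization comes from training the hidden layers.

**Proposition 1.5 (Frozen layers).** *Let $L\ge2$. Keep $W_1,W_2$ at their initial values, and choose the remaining weights by any randomized procedure that sees the labels and the second-layer features of the training points. There is one distribution $\nu$ such that, for every unit $x$ with $\max_i\langle x_i,x\rangle\le1-\delta$, the law of $\operatorname{sign}f(x)$ is within total variation distance $\beta$ of $\nu$.*

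For example, add $\mathcal N(0,I/d)$ noise to orthonormal cluster centers and normalize, with $d\gg\log n$. Label the clusters arbitrarily, with balanced classes. Inner products are $1/2+o(1)$ within a cluster and $o(1)$ across clusters, so we can take $\delta=1/4$ and $\beta=o(1)$. Once each cluster has been sampled, all-layer training has test error $o(1)$. Last-layer training at depth $L\ge3$ has expected test error at least $1/2-o(1)$.

### 1.2 Related Work

**Sparse Activations.** The closest work is [SZZ24]. It trains one layer and allows $m^{1-\gamma}$ firing neurons for every $\gamma\in(0,1)$. We train all layers, with top-$k$ gating, and need $k\le m^{O(\delta^2)}$. Price et al. [PBL+24] find instabilities of sparse activations at initialization. The approximation power of sparse representations is studied in [DT20, BDP+22]. Chen et al. [CDW+22] analyze the training of one mixture-of-experts layer on clustered data.

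**Beyond the Kernel Regime.** The infinite-width results of [CB18, CYZG25] show that the limit of training is a global minimum, provided that training converges. Lyu and Li [LL20] describe the limit directions of continuous homogeneous networks by optimality conditions, assuming that the data have already been fitted. Explicit descriptions are known for two-layer networks on special data, as in [PL21]. We know of no earlier result that identifies the classifier learned by a nonlinear network of any depth, outside the kernel regime, on arbitrary separated data.

**Robustness.** Gradient flow on two-layer ReLU networks can converge to non-robust solutions even when robust ones exist [VYS22]. Min and Vidal [MV25] obtain robustness for two-layer networks with a polynomial ReLU on orthonormal Gaussian mixtures.

**Nearest Neighbors and Assemblies.** For some activations, the tangent kernel classifier tends to the nearest-neighbor rule when first the width and then the depth tend to infinity [RBU23]. Our result holds at every depth and at finite width, by a different mechanism. Papadimitriou and Vempala [PV19] showed that Hebbian plasticity in top-$k$ networks creates stable sets of neurons, called *assemblies*, and these can classify well-separated distributions [DVP22]. We borrow the term, and show that backpropagation has a similar effect. We also use two classical ideas: invariant cones [Bir57] and the balanced growth of layers in linear networks [ACH18].

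**Roadmap.** Section 2 defines the model, Section 3 outlines the proof, and Section 4 discusses limitations. The appendix contains the complete proofs.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $p\pm q$ for a number in $[p-q,p+q]$. For a sequence $\alpha(t)$, let $\Delta\alpha=\alpha(t+1)-\alpha(t)$. We identify $\mathbb R^S$ with the vectors in $\mathbb R^m$ supported on $S$. Running times count operations on real numbers.

### 2.2 Problem Setup

**Architecture.** The map $\mathrm{Top}_k$ keeps the $k$ largest entries of a vector, breaking ties by index, and sets the rest to zero. For $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$, let
$$h_0(x)=x,\qquad h_\ell(x)=\mathrm{Top}_k(W_\ell h_{\ell-1}(x)),\qquad f(x)=a^\top h_L(x).$$
The logistic loss is $\sum_i\log(1+e^{-y_if(x_i)})$, and the squared loss is $\frac12\sum_i(f(x_i)-y_i)^2$.

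**Initialization.** We set $a(0)=0$. The entries of the $W_\ell(0)$ are independent $\mathcal N(0,\mu^{-2})$, where $\mu=\mathbb E\|\mathrm{Top}_k(\zeta)\|_2$ for $\zeta\sim\mathcal N(0,I_m)$. Each layer therefore preserves norms in expectation.

**Gradient.** Step $t$ subtracts $\eta_t$ times the gradient of the loss from all of $W_1,\dots,W_L,a$. Normalized gradient descent chooses $\eta_t$ so that the step has a given Euclidean length. We will see that no tie occurs at a gate on a training point, so the gradient exists at every iterate.

**Assemblies.** Let $S_{i,\ell}$ be the set of neurons of layer $\ell$ that fire on $x_i$ at initialization. These sets form the *assembly* of $x_i$. At the initial weights, define
$$u_{i,\ell}=\frac{h_\ell(x_i)}{\|h_\ell(x_i)\|_2},\qquad \sigma_{i,\ell}=\frac{\|h_\ell(x_i)\|_2}{\|h_{\ell-1}(x_i)\|_2}.$$

## 3 Technical Overview

### 3.1 Time Independent of the Width

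> **Algorithm 1.** Gradient descent on the assemblies.
> 1. Run one forward pass on each $x_i$ and record the sets $S_{i,\ell}$.
> 2. For each $i$, store the rows $S_{i,1}$ of $W_1$, the blocks $S_{i,\ell}\times S_{i,\ell-1}$ of $W_\ell$, and the entries $S_{i,L}$ of $a$.
> 3. In each iteration, run the forward pass, the backward pass and the update of each example on its stored weights only.

The assemblies of different points are disjoint with high probability. So Algorithm 1 is exact as long as no gate changes. The difficulty is to show that none does. The $k$-th and $(k+1)$-st largest pre-activations are nearly tied at initialization, and the weights move without bound.

### 3.2 Convergence Analysis

**Selection Creates a Rank-One Matrix.** A neuron is selected because its row has a large inner product with the input. The selected block of $W_\ell(0)$ is therefore $\sigma_\ell u_\ell u_{\ell-1}^\top$ plus a small Gaussian matrix. We build a norm that controls individual coordinates and in which this Gaussian matrix is still small.

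**Invariant Cones.** In this norm, each block maps a narrow cone around $u_{\ell-1}$ into a narrow cone around $u_\ell$, and its transpose maps back. A gradient step adds an outer product of two cone vectors, which preserves both properties. Hence all hidden-to-hidden weights inside an assembly increase, at nearly the same rate.

**The Gates Do Not Change.** Suppose each layer has gained a factor $1+g$. We show that the hidden vectors have then turned by only a small multiple of $g$. So the firing neurons gain more than any competitor can. In the first layer, a neuron trained on $x_j$ also gains on $x_i$. To control this, we show that the logistic loss makes all assemblies grow together.

**Test Points.** Eventually the first-layer rows of the assembly of $x_i$ point along $x_i$, with nearly the same length for all $i$. A test point then selects assemblies with its nearest label, and the later layers keep it among such assemblies.

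## 4 Discussion and Future Directions

We have described the optimization, the cost and the learned function of all-layer training in very sparse networks. Three questions remain open.

**Moderate Sparsity.** Our proof needs disjoint assemblies, so it does not cover $k=m^{1-\gamma}$ for small $\gamma$. It also says nothing about features shared between training points. What is learned when assemblies overlap?

**Other Gates and Initializations.** We use a zero output vector and top-$k$ gating. We do not cover the random signs or the stored thresholds of [SZZ24], under which gates can change during training.

**The Exponent of the Width.** Is the factor $\delta^{-2}$ in (1) necessary?

# Appendix

**Roadmap.** Section A fixes parameters and tools. Section B studies the initialization, and Section C the dynamics of one assembly. Section D proves the theorems and the corollary. Section E proves Proposition 1.5.

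## A Preliminaries and Probability Tools

Set
$$\epsilon=c_0\delta,\qquad \xi=\epsilon/\sqrt L,\qquad b=\sqrt{2\log m},\qquad \Lambda=\log(2nkL/\beta).$$
The constants in $O(\cdot)$ are absolute and do not depend on $c_0,c_1,C_0$. We first choose $c_0$ small, and then $c_1$ small and $C_0$ large. By (1), we have $m^{\epsilon}\ge e^{20\Lambda}$, and both $\sqrt\Lambda/b$ and $L\sqrt{\Lambda/k}/b$ are at most an arbitrarily small constant times $\epsilon$.

We use the Chernoff bound and the following standard facts, for $t\ge0$.

- A standard Gaussian exceeds $t$ with probability between $e^{-t^2/2}/(3+3t)$ and $e^{-t^2/2}$.
- A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- A $k\times k$ standard Gaussian matrix has spectral norm above $2\sqrt k+t$ with probability at most $e^{-t^2/2}$.
- A uniform unit vector $w$ in dimension $q$ satisfies $\Pr[|\langle w,v\rangle|>t]\le2e^{-qt^2/2}$ whenever $\|v\|_2\le1$.

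## B Bounds on Initialization

**Lemma B.1 (Forward pass).** *With probability at least $1-\beta/2$, there are no ties on the training points, and the following hold for all $i$ and $\ell$.*

1. *We have $\sigma_{i,\ell}=1\pm\epsilon/L$, and every entry of $u_{i,\ell}$ on $S_{i,\ell}$ is $(1\pm O(\epsilon))/\sqrt k$.*
2. *For $j\ne i$, every neuron of $S_{j,1}$ has pre-activation at most $(1-\delta/4)(1+O(\epsilon))/\sqrt k$ on $x_i$.*
3. *The sets $S_{1,\ell},\dots,S_{n,\ell}$ are disjoint.*
4. *The rows of $W_1(0)$ have norm at most $4\sqrt{d/k}$. The entries of the other matrices have absolute value at most $4/\sqrt k$.*

*Proof.* Ties have probability zero. We discard $O(n^2L)$ further events, each of probability at most $e^{-20\Lambda}$.

(1) Given the earlier layers, $\zeta=\mu W_\ell(0)u_{i,\ell-1}$ is standard Gaussian, where $u_{i,0}=x_i$. Its maximum exceeds $(1+\epsilon)b$ with probability at most $m^{-2\epsilon}$. The expected number of entries above $(1-\epsilon)b$ is at least $m^{2\epsilon-\epsilon^2}/(3+3b)\ge m^\epsilon\ge2k$. By the Chernoff bound, there are at least $k$ of them, except with probability $e^{-m^\epsilon/8}$. So the top $k$ entries are $(1\pm\epsilon)b$.

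Sorting is $1$-Lipschitz, so $\|\mathrm{Top}_k(\zeta)\|_2=\mu\pm O(\sqrt\Lambda)$ outside one more discarded event. Comparing the two estimates gives $\mu=(1\pm2\epsilon)b\sqrt k$ and $\sigma_{i,\ell}=1\pm O(\sqrt{\Lambda/k}/b)$. This proves part 1.

(2) Let $w$ be a row of $\mu W_1(0)$. If $\langle w,x_j\rangle\ge(1-\epsilon)b$ and $\langle w,x_i\rangle\ge(1-\delta/4)b$, then $\langle w,x_i+x_j\rangle\ge2(1-\delta/6)b$. This Gaussian has variance at most $4(1-\delta/2)$. So such a row exists with probability at most
$$m^{1-(1-\delta/6)^2/(1-\delta/2)}\le m^{-\delta/6}.$$

(3) The calculation in (2) gives disjointness for $\ell=1$. If the sets at layer $\ell-1$ are disjoint, then the vectors $W_\ell(0)u_{i,\ell-1}$ use different columns. So the $S_{i,\ell}$ are independent uniform $k$-subsets, and two of them meet with probability at most $k^2/m$.

(4) Except with probability $m^{-2}$, all rows of $\mu W_1(0)$ have norm at most $\sqrt d+2b$, and all entries of the other matrices $\mu W_\ell(0)$ are at most $3b$ in absolute value. Divide by $\mu$. ∎

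Now fix $i$ and drop it from the notation. Let $P_\ell$ be the projection of $\mathbb R^{S_\ell}$ orthogonal to $u_\ell$. For $\ell\ge2$, take the columns $S_{\ell-1}$ of $W_\ell(0)$ and multiply them on the right by $P_{\ell-1}$. Let $E_\ell$ consist of the rows $S_\ell$ of this product, and let $\bar E_\ell$ consist of the other rows. The block $S_\ell\times S_{\ell-1}$ of $W_\ell(0)$ is then
$$A_\ell(0)=\sigma_\ell u_\ell u_{\ell-1}^\top+E_\ell,\qquad E_\ell u_{\ell-1}=0.\tag{2}$$

**Lemma B.2 (An adapted norm).** *Outside a further event of probability $\beta/2$, the following holds for every training point. Each $\mathbb R^{S_\ell}$ has a norm $\|\cdot\|_*$, possibly infinite off a subspace, such that $\|u_\ell\|_*=1$ and:*

1. *$\|E_\ell v\|_*\le\epsilon\|v\|_*$ and $\|E_\ell^\top v\|_*\le\epsilon\|v\|_*$;*
2. *$\|v\|_2\le\|v\|_*$ and $\|v\|_\infty\le2\|v\|_*/\sqrt k$;*
3. *$\|\bar E_\ell v\|_\infty\le\|v\|_*/\sqrt k$.*

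*Proof.* Condition on the initial pre-activations of this training point in all layers. They depend on $W_\ell(0)$ only through $W_\ell(0)u_{\ell-1}$. So the rows of all the matrices $E_\ell,\bar E_\ell$ are conditionally independent, with law $\mathcal N(0,P_{\ell-1}/\mu^2)$. Except with probability $e^{-20\Lambda}$ per layer,
$$\|E_\ell\|\le\kappa:=O\big((1+\sqrt{\Lambda/k})/b\big).$$
The ratio $\kappa/\epsilon$ is at most an arbitrarily small constant.

A *word* of length $j$ is a vector obtained from some $u_{\ell'}$ by $j$ moves. A move from layer $\ell$ applies either $E_{\ell+1}$ or $E_\ell^\top$. There are at most $L2^j$ words of length $j$, and each has Euclidean norm at most $\kappa^j$.

Let $w$ be a word of length $j\ge1$ that ends in layer $\ell$. Let $R$ be an orthogonal map of $\mathbb R^{S_\ell}$ that fixes $u_\ell$. Replacing $E_\ell$ by $RE_\ell$ and $E_{\ell+1}$ by $E_{\ell+1}R^\top$ preserves the joint law and turns $w$ into $Rw$. So $P_\ell w$ is zero or has a uniformly random direction in $u_\ell^\perp$. Also, $w$ is independent of $\bar E_{\ell+1}$. Hence, except with probability $4^{-j}e^{-20\Lambda}$,
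$$\sqrt k\,\|w\|_\infty\le O\big(\min\{\sqrt k,\sqrt{\Lambda+j}\}\big)\kappa^j\le O\big(\sqrt{\Lambda+j}/b\big)\kappa^{j-1}\le\epsilon^j,$$
$$\sqrt k\,\|\bar E_{\ell+1}w\|_\infty\le O\big(\sqrt{\log m+j}/b\big)\kappa^j\le\epsilon^j.$$
Summed over all lengths, words and training points, the failure probabilities total at most $\beta/2$. The word of length zero satisfies $\|u_\ell\|_\infty\le2/\sqrt k$ and $\bar E_{\ell+1}u_\ell=0$.

Define $\|v\|_*$ as the infimum of $\sum_w|c_w|\epsilon^{\mathrm{length}(w)}$ over finite representations $v=\sum_wc_ww$ by words ending in layer $\ell$. A move adds one to the length, which gives part 1. Parts 2 and 3 follow from the bounds on words and the triangle inequality. Finally, $1=\|u_\ell\|_2\le\|u_\ell\|_*\le1$. ∎

Sections C and D are deterministic on the events of these two lemmas.

## C Dynamics of One Assembly

We study the linear network on one assembly. Section D shows that it agrees with the true network.

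To treat the first layer like the others, give layer $0$ the space $\mathbb R$, with $h_0=u_0=1$. Let $A_1$ be the restriction of $W_1x_i$ to $S_1$, so that (2) holds with $E_1=0$. Let $\bar a$ be the restriction of $a$ to $S_L$, multiplied by the sign of $y_i$ (either sign if $y_i=0$). Define
$$h_\ell=A_\ell h_{\ell-1},\qquad v_L=\bar a,\qquad v_{\ell-1}=A_\ell^\top v_\ell,\qquad F=\langle v_\ell,h_\ell\rangle.$$
The value $F$ does not depend on $\ell$. A step with coefficient $s\ge0$ is
$$\bar a\leftarrow\bar a+s\,h_L,\qquad A_\ell\leftarrow A_\ell+s\,v_\ell h_{\ell-1}^\top.\tag{3}$$

### C.1 Invariant Cones

Define the convex cones
$$\mathcal C_\ell=\{c(u_\ell+e):\ c\ge0,\ e\perp u_\ell,\ \|e\|_*\le4\epsilon\},\qquad \mathcal C_0=[0,\infty).$$
For $v=c(u_\ell+e)\in\mathcal C_\ell$, write $[v]=\langle u_\ell,v\rangle=c$ and $\operatorname{dev}(v)=\|e\|_*$. By Lemmas B.1 and B.2, for $v,v'\in\mathcal C_\ell$ and $r\in S_\ell$,
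$$\langle v,v'\rangle=(1\pm16\epsilon^2)[v][v'],\qquad v_r=(1\pm O(\epsilon))[v]/\sqrt k.\tag{4}$$

**Lemma C.1.** *After any sequence of steps with nonnegative coefficients, $A_\ell\mathcal C_{\ell-1}\subseteq\mathcal C_\ell$ and $A_\ell^\top\mathcal C_\ell\subseteq\mathcal C_{\ell-1}$, and $h_\ell,v_\ell\in\mathcal C_\ell$.*

*Proof.* By (2), for $e$ orthogonal to the relevant $u$,
$$A_\ell(0)(u_{\ell-1}+e)=\sigma_\ell u_\ell+E_\ell e,\qquad A_\ell(0)^\top(u_\ell+e)=\sigma_\ell u_{\ell-1}+E_\ell^\top(u_\ell+e).$$
In the first expression, $|\langle u_\ell,E_\ell e\rangle|\le\epsilon\|e\|_*$, and so $\|P_\ell E_\ell e\|_*\le2\epsilon\|e\|_*$. In the second, the last term is orthogonal to $u_{\ell-1}$ and has $*$-norm at most $\epsilon(1+4\epsilon)$. Thus both inclusions hold initially, and $\bar a=0\in\mathcal C_L$.

Whenever the inclusions hold and $\bar a\in\mathcal C_L$, all $h_\ell$ and $v_\ell$ lie in their cones. By (4), the matrix $s\,v_\ell h_{\ell-1}^\top$ then satisfies both inclusions too. The cones are closed under addition, so (3) preserves the inclusions and keeps $\bar a\in\mathcal C_L$. ∎

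### C.2 Balanced Growth

With sums over the steps taken so far, define
$$g_\ell=\sum s[v_\ell][h_{\ell-1}],\qquad Q=2\sum sF,\qquad G=1+g=\sqrt{1+Q}.$$
Let $\alpha=[\bar a]$ and $H=[h_L]$, so that $\Delta\alpha=sH$ and $F=(1\pm O(\epsilon))\alpha H$. Let $B_\ell=A_\ell-A_\ell(0)$ be the learned part of layer $\ell$. By (4), for $h\in\mathcal C_{\ell-1}$,
$$B_\ell h\in\mathcal C_\ell,\qquad [B_\ell h]=(1\pm O(\epsilon))g_\ell[h].\tag{5}$$
Call a step *admissible* if $s\ge0$ and $\Delta\alpha\le\xi$.

**Lemma C.2.** *After any number of admissible steps, the following hold.*

1. *We have $g_\ell=(1\pm O(\epsilon))g$. Every entry of $B_1$ is $(1\pm O(\epsilon))g/\sqrt k$, and for $\ell\ge2$ every entry of $B_\ell$ is $(1\pm O(\epsilon))g/k$.*
2. *We have $\operatorname{dev}(h_\ell)\le6\epsilon g$.*
3. *We have $G^2=(1\pm O(\epsilon))(1+\alpha^2)$ and $H=(1\pm O(\epsilon))\big(1+(1\pm O(\epsilon))\alpha^2\big)^{L/2}$.*
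4. *We have $1/2\le H\le O(\sqrt L)(1+F)$.*
5. *In the next step, $\Delta g_\ell\le2\min\{sF,\Delta\alpha\}$.*

*Proof.* We use induction on the number of steps. From earlier times we use only part 5, which gives $\Delta g_\ell\le2\epsilon$. So the constants do not grow with time.

(1) Write $h_{\ell-1}=[h_{\ell-1}](u_{\ell-1}+e)$. Then
$$h_\ell/[h_{\ell-1}]=\sigma_\ell u_\ell+E_\ell e+B_\ell(u_{\ell-1}+e).\tag{6}$$
Taking the inner product with $u_\ell$ gives
$$[h_\ell]/[h_{\ell-1}]=\sigma_\ell\pm\epsilon\operatorname{dev}(h_{\ell-1})+(1\pm O(\epsilon))g_\ell=(1\pm O(\epsilon))(1+g_\ell).\tag{7}$$
Since $F=\langle v_\ell,h_\ell\rangle$, equation (4) shows that in every step
$$sF=(1\pm O(\epsilon))(1+g_\ell)\Delta g_\ell.\tag{8}$$
As $\Delta g_\ell\le2\epsilon$, each earlier step increased $(1+g_\ell)^2$ by $(1\pm O(\epsilon))2sF$. Hence $(1+g_\ell)^2=1+(1\pm O(\epsilon))Q$. The function $Q\mapsto\sqrt{1+Q}-1$ is increasing, concave and zero at zero, so $g_\ell=(1\pm O(\epsilon))g$. The claims on entries follow from (4).

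(2) Apply $P_\ell$ to (6), use (5), and divide by (7). This gives $\operatorname{dev}(h_\ell)\le3\epsilon\operatorname{dev}(h_{\ell-1})+5\epsilon g$. Induct on $\ell$, starting from $\operatorname{dev}(h_0)=0$.

(3) By parts 1 and 2, the ratio in (7) is $\sigma_\ell(1+(1\pm O(\epsilon))g)$. Since $\prod_\ell\sigma_\ell=1\pm O(\epsilon)$,
$$H=(1\pm O(\epsilon))\big(1+(1\pm O(\epsilon))Q\big)^{L/2}.$$
Next, $\alpha^2=\sum2\alpha\Delta\alpha+\sum(\Delta\alpha)^2$. The first sum is $(1\pm O(\epsilon))Q$. The second is at most $\xi\alpha\le\epsilon\alpha^2+\epsilon/L$. So $Q=(1\pm O(\epsilon))\alpha^2\pm O(\epsilon/L)$. The additive error changes $H$ by a factor $1\pm O(\epsilon)$, and both claims follow.

(4) The lower bound follows from part 3. If $\alpha\le1/\sqrt L$, then part 3 gives $H=O(1)$. Otherwise $H\le2F/\alpha\le2\sqrt L\,F$.

(5) Use (8), together with $sF=(1\pm O(\epsilon))\alpha\Delta\alpha$ and $\alpha\le(1+O(\epsilon))(1+g_\ell)$. ∎

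### C.3 All Assemblies Grow Together

**Lemma C.3.** *Suppose that two assemblies take $t$ admissible steps with the same step sizes $\eta_0,\dots,\eta_{t-1}$. Each uses the logistic coefficient $s=\eta_{t'}/(1+e^F)$ in step $t'$, with its own $F$. Then their values of $G$ agree up to a factor $1\pm O(\epsilon)$.*

*Proof.* We show that $\tau=\sum_{t'<t}\eta_{t'}$ nearly determines $1+\alpha^2$. For $z\ge0$, let
$$\Phi(z)=(1+z^2)^{L/2},\qquad \psi(z)=(e^z-1)/z,\qquad q(z)=z\,\psi(z\Phi(z)),$$
with $\psi(0)=1$. Set $q(z)=0$ for $z<0$. Then $q$ is nondecreasing and $q(z)\ge z$. Define $I(z)=\int_0^z2/\Phi$ and $J(z)=\int_0^zq$. Note that $I(z)\le2z$.

By Lemma C.2(3), there is $\lambda=1+O(\epsilon)$ such that, at all times and for both assemblies,
$$\frac{\Phi(\alpha/\lambda)}\lambda\le H\le\lambda\Phi(\lambda\alpha),\qquad \frac\alpha\lambda\le\frac FH\le\lambda\alpha,\qquad \frac\alpha\lambda\Phi\Big(\frac\alpha\lambda\Big)\le F\le\lambda\alpha\,\Phi(\lambda\alpha).$$
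In each step,
$$\eta_{t'}=\Delta\alpha\,\frac{1+e^F}H=\Delta\alpha\Big(\frac2H+\frac FH\psi(F)\Big).$$
The second term in parentheses lies between $q(\alpha/\lambda)$ and $q(\lambda\alpha)$.

Summing over the steps bounds $\tau$ by left Riemann sums of mesh at most $\xi$. For a decreasing function with values in $[0,2]$, such a sum exceeds the integral by an amount in $[0,2\xi]$. For an increasing function, it lies between the integral and the integral of the function shifted right by $\xi$. Therefore
$$\lambda^{-2}I(\alpha)+J\big((\alpha-\xi)/\lambda\big)\ \le\ \tau\ \le\ \lambda^2I(\alpha)+2\lambda\xi+J(\lambda\alpha).\tag{9}$$

Let $\alpha\ge\alpha'$ be the values for the two assemblies. Use the lower bound for $\alpha$ and the upper bound for $\alpha'$. This gives
$$J\big((\alpha-\xi)/\lambda\big)-J(\lambda\alpha')\le(\lambda^2-\lambda^{-2})I(\alpha')+2\lambda\xi=O(\epsilon)(1+\alpha').$$
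If $(\alpha-\xi)/\lambda\ge\lambda\alpha'$, then the left side is at least half the difference of the squares of these two numbers, because $q(z)\ge z$. Otherwise $\alpha<\lambda^2\alpha'+\xi$. In both cases $1+\alpha^2\le(1+O(\epsilon))(1+\alpha'^2)$. Lemma C.2(3) completes the proof. ∎

## D Convergence Analysis

Suppose that exactly the sets $S_{i,\ell}$ fire on each $x_i$ at the current iterate, with no tie at a gate. The gradient of $f(x_i)$ is then supported on the weights that Algorithm 1 stores for $x_i$. These supports are disjoint by Lemma B.1(3). So a gradient step acts on each assembly by (3), with
$$s=\frac{\eta_t}{1+e^F}\quad\text{(logistic loss)},\qquad s=\eta(|y_i|-F)\quad\text{(squared loss)}.$$
After any number of such steps, the rows $S_{i,1}$ of $W_1$ have changed by $B_{i,1}x_i^\top$. For $\ell\ge2$, the block $S_{i,\ell}\times S_{i,\ell-1}$ of $W_\ell$ has changed by $B_{i,\ell}$. No other hidden weight has changed.

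Write $G_i=1+g^{(i)}$ for the value of $G$ on assembly $i$. Call an iterate *balanced* if it was reached by admissible steps of this form and $G_i=(1\pm O(\epsilon))G_j$ for all $i,j$.

### D.1 The Gates Do Not Change

**Lemma D.1.** *At a balanced iterate, exactly the sets $S_{i,\ell}$ fire on $x_i$, with no tie at a gate.*

*Proof.* Fix $i$ and consider layer 1. By Lemmas B.1(1) and C.2(1), the pre-activation of a neuron in $S_{i,1}$ has not decreased and equals $(1\pm O(\epsilon))G_i/\sqrt k$. A neuron in no assembly is unchanged, so it is still strictly lower. By Lemma B.1(2), a neuron in $S_{j,1}$ with $j\ne i$ has pre-activation at most
$$(1+O(\epsilon))\frac{(1-\delta/4)+(1-\delta)g^{(j)}}{\sqrt k}\le(1+O(\epsilon))(1-\delta/4)\frac{G_j}{\sqrt k}.$$
This is strictly lower too, since $\epsilon=c_0\delta$ with $c_0$ small.

Now let $\ell\ge2$, assume the claim for the earlier layers, and drop $i$. The input of layer $\ell$ is a positive multiple of $u_{\ell-1}+e$, where $\|e\|_*\le6\epsilon g$ by Lemma C.2(2). The other assemblies have not changed the columns $S_{\ell-1}$. So the pre-activation is a positive multiple of
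$$W_\ell(0)u_{\ell-1}+W_\ell(0)e+B_\ell(u_{\ell-1}+e).$$
The first vector is strictly larger on $S_\ell$ than off it, by the definition of $S_\ell$. The second consists of $E_\ell e$ and $\bar E_\ell e$, so by Lemma B.2 its entries are at most $6\epsilon g/\sqrt k$ in absolute value. By (4) and (5), the third is at least $g/(2\sqrt k)$ on $S_\ell$, and it is zero elsewhere. Since $12\epsilon\le1/2$, the gap between $S_\ell$ and its complement remains positive. ∎

### D.2 Test Points

**Lemma D.2.** *Consider a balanced iterate with labels in $\{\pm1\}$ and $g_*:=\min_ig^{(i)}\ge\sqrt d/\epsilon+20k^{3/2}$. If a unit vector $x$ has nearest label $y$ with margin $\delta$, then $yf(x)>0$.*

*Proof.* Since $g_*\ge1$, all $g^{(i)}$ equal $(1\pm O(\epsilon))g_*$. Call a neuron *good* if it belongs to the assembly of a point with label $y$. We show by induction on $\ell$ that all neurons firing on $x$ are good and have positive values.

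In layer 1, the initial weights contribute at most $4\sqrt{d/k}\le4\epsilon g_*/\sqrt k$ in absolute value. So a neuron in $S_{i,1}$ has pre-activation $(\langle x_i,x\rangle\pm O(\epsilon))g_*/\sqrt k$. A neuron in no assembly has pre-activation $\pm O(\epsilon)g_*/\sqrt k$. By the margin assumption, the $k$ neurons of the nearest training point are positive and exceed every neuron that is not good. The claim follows for $\ell=1$.

Let $\ell\ge2$ and $h=h_{\ell-1}(x)$. By Lemma B.1(4), the initial weights contribute at most $M=4\|h\|_1/\sqrt k$ to each neuron in absolute value. The learned blocks contribute nothing to neurons that are not good. Since $h$ has $k$ nonzero entries, some good assembly holds at least a $1/k$ fraction of $\|h\|_1$. By Lemma C.2(1), each of its $k$ neurons in layer $\ell$ receives a learned contribution of at least $g_*\|h\|_1/(2k^2)>2M$. Thus at least $k$ neurons exceed $M$, and only good neurons do. This completes the induction.

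Finally, $ya_r>0$ for every good neuron $r$ in layer $L$, by (4). ∎

### D.3 Putting It All Together

*Proof of Theorem 1.1.* We show by induction that every iterate is balanced. The initial one is. At a balanced iterate, Lemma D.1 shows that the next step has the form (3), with $s>0$. For a constant step size, Lemma C.2(4) gives
$$\Delta\alpha=\frac{\eta H}{1+e^F}=O(\eta\sqrt L)\le\xi.$$
For normalized steps, $\Delta\alpha\le\|\Delta\bar a\|_2\le\xi$. In both cases the step is admissible, and Lemma C.3 shows that the next iterate is balanced.

For a constant step size, $\tau=\eta t\to\infty$. The upper bound in (9) forces $\alpha\to\infty$ on every assembly. By Lemma C.2, $F\to\infty$ and $G\to\infty$. So the loss tends to zero, and Lemma D.2 eventually applies.

For normalized steps, (4) and Lemma C.2(5) give
$$\xi^2\le2\sum_i\Big((\Delta\alpha_i)^2+\sum_\ell(\Delta g_{i,\ell})^2\Big)\le10L\Big(\sum_i\Delta\alpha_i\Big)^2.$$
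Hence $\max_i\alpha_i(t)\ge\epsilon t/(4nL)$. By Lemma C.2(3) and balance, $G_i(t)\ge\epsilon t/(5nL)$ for every $i$. So Lemma D.2 applies for all $t\ge T$, with $T=O(nL(\sqrt d+k^{3/2})/\delta^2)$. At these times $\alpha_i\ge G_i/2$ and $H_i\ge1/2$, so $F_i\ge G_i/5$. The loss is at most $\sum_ie^{-F_i}$, which gives the stated bound. ∎

*Proof of Theorem 1.2.* We show by induction that all steps are admissible and that $0\le F\le|y_i|\le\epsilon$ on every assembly. Assume this up to the current iterate. Then $\alpha\le3\epsilon$, since $H\ge1/2$, and so $G=1+O(\epsilon)$. Thus the iterate is balanced and Lemma D.1 applies.

The coefficient $s=\eta(|y_i|-F)$ lies in $[0,\eta\epsilon]$, and $H=O(\sqrt L)$. So $\Delta\alpha=O(c_1\xi)\le\xi$, and the next step is admissible.

Apply its updates one at a time, first to $\bar a$ and then to $A_1,\dots,A_L$. The first increases $F$ by $s\|h_L\|_2^2$, which lies between $s/4$ and $O(Ls)$. When $A_\ell$ is updated, the current forward and backward vectors $h',v'$ lie in their cones, by the proof of Lemma C.1. The current output is $\langle v',A_\ell h'\rangle\ge(1-O(\epsilon))[v'][h']$. It increases by
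$$s\langle v',v_\ell\rangle\langle h_{\ell-1},h'\rangle=(1\pm O(\epsilon))\Delta g_\ell\,[v'][h'].$$
Since $\Delta g_\ell\le2sF\le2s$, the output is multiplied by a factor in $[1,1+4s]$. As $Ls\le c_1$ and $F\le1$, we obtain
$$s/4\le\Delta F\le O(Ls)=O(c_1)(|y_i|-F).$$
For small $c_1$, the residual $|y_i|-F$ stays nonnegative and is multiplied by at most $1-\eta/4$. ∎

*Proof of Theorem 1.3.* Both proofs above show that Lemma D.1 applies at every iterate, so Algorithm 1 is exact. One initial forward pass takes $O(md)$ time in the first layer. In each later layer it reads $k$ columns and selects the top $k$ entries, in $O(mk)$ time. Columns that are never read need not be sampled until they are used. Afterwards, a step on one assembly takes $O(kd+k^2L)$ time, including its contribution to the gradient norm. ∎

*Proof of Corollary 1.4.* Let $\gamma=5\delta/\theta$. We may assume $\gamma\le\theta/2\le\pi/2$. A point $x$ within angle $\theta/2-\gamma$ of $x_i$ is at angle at least $\theta/2+\gamma$ from every training point with the other label. We have
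$$\cos(\theta/2-\gamma)-\cos(\theta/2+\gamma)=2\sin(\theta/2)\sin\gamma\ge4\theta\gamma/\pi^2\ge\delta.$$
Also $\cos(\theta/2-\gamma)\ge\sin\gamma\ge10\delta/\pi^2\ge\delta$. So $x$ has nearest label $y_i$ with margin $\delta$. ∎

## E Frozen Layers Do Not Generalize

*Proof of Proposition 1.5.* Let $\nu$ be the law of the sign of the trained network's output when its second-layer pre-activation is replaced by an independent $\mathcal N(0,I_m)$ vector. This law does not depend on $x$.

Apply the first-layer estimates in the proof of Lemma B.1 to $x,x_1,\dots,x_n$. With probability at least $1-\beta$ over $W_1$, the vector $h_1(x)$ is nonzero and its support is disjoint from every $S_{i,1}$. Condition on such a $W_1$. Then $\mu W_2h_1(x)/\|h_1(x)\|_2$ is standard Gaussian. It uses only columns of $W_2$ that the training features do not use, so it is independent of the trained weights.

The network is positively homogeneous, so rescaling the second-layer pre-activation does not change the sign of the output. Thus the two conditional laws agree on an event of probability at least $1-\beta$, which proves the claim. ∎
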